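# Efficient Inference for Marginal Win Odds without Uniform Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent efficiency results for win odds with censored prioritized outcomes require the probability of complete follow-up to be bounded away from zero. We determine how far this requirement can be relaxed when censoring depends on the event history and the efficiency bound is finite. Suppose that the inverse probability of observing the outcome in arm $a$ has a moment of order $\gamma_a\in[0,1]$, and let $\kappa=\sum_a\gamma_a/(1+\gamma_a)$. If both orders are positive and $\kappa\ge1/2$, for example if both equal $1/3$, a cross-fitted U-statistic is efficient under stability, consistency and product-rate conditions on the nuisance estimates. If $\kappa<1/2$, no estimator is root-$n$ consistent in every case satisfying these conditions, even with known weights. In this range, given fitted conditional outcome laws with uniform relative error $\varepsilon_n\gg n^{-1/2}$ and sufficiently accurate weights, a partly clipped estimator has the efficient expansion with remainder $o_p(n^{-1/2}+s_n)$, where $s_n=\varepsilon_n^2(n\varepsilon_n^2)^{-2/(5-2\kappa)}$. We prove a matching worst-case lower bound. In particular, with no moment condition on the weights, $n^{-1/12}$ is the exact order of relative error that guarantees efficiency.

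## 1. Introduction

Trials with composite endpoints often rank the components, placing death above hospitalization or relapse. Win statistics respect this ranking by comparing treated and control patients in pairs (Buyse, 2010; Pocock et al., 2012). The marginal win probability has a causal interpretation (Mao, 2018) and determines the win odds (Brunner et al., 2021).

Censoring leaves some comparisons unresolved. Datta et al. (2010) introduced weighted and augmented U-statistics for censored data, and Martinussen and Vansteelandt (2025) developed debiased estimation of the net benefit for a scalar survival outcome. For prioritized outcomes, Fang and Li (2026) obtained doubly robust, locally efficient estimators when censoring depends on baseline covariates. Li (2026) allowed censoring to depend on the event history and proved efficiency of a cross-fitted one-step estimator. The last two papers assume a finite horizon and uniform positivity of treatment and follow-up. Li also assumes that a bilinear remainder is negligible, and notes that cross-fitting alone does not ensure this.

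Uniform positivity can fail when the horizon is unrestricted or when an unbounded covariate predicts dropout. Its role is well studied for linear functionals such as the average treatment effect. Square-integrable weights permit efficient estimation under suitable nuisance conditions (Hirshberg and Wager, 2021), and the relevant regression error is a weighted one (Mou et al., 2022). Khan and Tamer (2010) and Dorn (2025) treat cases with an infinite efficiency bound. Pairwise statistics on an unrestricted time axis have been studied under independent censoring (Efron, 1967; Fernández and Rivera, 2020). These results do not determine when a finite efficiency bound for a covariate-adjusted win probability can be attained. A comparison needs an observed outcome in each arm, so poor follow-up in the two arms compounds.

In this article, we answer this question in terms of the index $\kappa$. When the efficiency bound is finite, we prove the following.

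1. Uniform positivity can be replaced by moments of positive order with $\kappa\ge1/2$, under the nuisance conditions (A1)–(A3) below. The weights may have infinite variance, the hazards may be unbounded, and the horizon may be infinite (Theorem 2). With one additional sample split, Li's assumptions imply ours even after the bilinear remainder assumption is deleted (Proposition 1).
2. For $\kappa<1/2$, a new estimator has remainder $o_p(n^{-1/2}+s_n)$ under the relative-error and weight conditions (B1)–(B2). It is efficient when $\varepsilon_n=O(n^{-(1-2\kappa)/(12-8\kappa)})$ (Theorem 3).
3. Neither the threshold $1/2$ nor the rate $s_n$ can be improved by an estimator that must work for all laws and nuisance fits satisfying the respective conditions (Theorem 4).

Section 2 defines the estimand, and Section 3 gives the efficiency bound. Section 4 presents the estimators and the main results. Section 5 gives two examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material that follows.

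## 2. Setup and Marginal Win Odds

Let $A\in\{0,1\}$ be the treatment and $X$ the baseline covariates. The potential event history in arm $a$ is a nonexplosive multivariate counting process starting at zero. Let $\mathcal F^a_t$ be the completed filtration generated by this process and $X$. The outcome $Y_a$, a random vector, is determined at a stopping time $K_a\in(0,\infty)$. Write $L_a$ for $X$ together with the history through $K_a$.

For a scalar event time, $Y_a=K_a=T(a)\wedge\tau$. For a terminal time $T_1(a)$ and a nonterminal time $T_2(a)$, take $K_a=T_1(a)\wedge\tau$ and $Y_a=\{K_a,T_2(a)\wedge K_a\}$. We allow $\tau=\infty$.

For signed measures, write $\xi f=\int f\,d\xi$, let $|\xi|$ be the variation measure, and let $\|\xi\|$ be its mass. For a measurable kernel $0\le h\le1$, write $h(\xi,\xi')=\iint h\,d\xi\,d\xi'$. If $F_a$ is the law of $Y_a$, the targets are
$$
\psi=h(F_1,F_0),\qquad \theta=\psi/(1-\psi).
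$$
The win kernel is $h(y,z)=I(y\succ z)+I(y=z)/2$, where $\succ$ is lexicographic order. Theorems 1 and 2 hold for every kernel $h$. Theorems 3 and 4 concern the win kernel.

## 3. Identification and Efficient Influence Function

### 3.1 Observed Data and Censoring Assumptions

Let $C$ be the censoring time. An observation $O$ consists of $X$, $A$, $C\wedge K_A$, the censoring status, and the history in arm $A$ through $C\wedge K_A$. We observe $n$ independent copies. Exchangeability and sequentially independent censoring are expressed by
$$
P(A=a,\ C>t\mid L_a)=\Gamma_a(t):=p_a(X)\exp\Big\{-\int_0^t\lambda_a(u)\,du\Big\},\qquad 0\le t\le K_a, \tag{1}
$$
where $\lambda_a\ge0$ is predictable. We assume only that $\Gamma_a(K_a)>0$ almost surely.

Define the weight process
$$
W_a(t)=I(A=a,\ C>t)/\Gamma_a(t),\qquad W_a(0-)=1.
$$
Given $L_a$, it is a martingale with mean one. Hence $F_af=E\{W_a(K_a)f(Y_a)\}$, and $\psi$ is identified.

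We measure positivity by exponents $\gamma_a\in[0,1]$ such that
$$
E\{\Gamma_a(K_a)^{-\gamma_a}\}<\infty,\qquad a=0,1, \tag{2}
$$
and put $\kappa_a=\gamma_a/(1+\gamma_a)$ and $\kappa=\kappa_0+\kappa_1$. Uniform positivity implies (2) with $\gamma_0=\gamma_1=1$. For $\gamma_0=\gamma_1=0$, condition (2) imposes no restriction.

### 3.2 Nuisance Functions

Let $h_1(y)=h(\delta_y,F_0)$ and $h_0(y)=h(F_1,\delta_y)$, where $\delta_y$ is a point mass. Let $Q_a(t)$ be the conditional law of $Y_a$ given $\mathcal F_t^a$. Put $m_a(t)=Q_a(t)h_a$, taken right-continuous, and $\mu_a=m_a(0)$.

Unless indicated otherwise, time integrals run over $[0,K_a]$ and include an atom at zero, which represents treatment assignment. On this interval define
$$
\alpha_a(dt)=\delta_0(dt)+\lambda_a(t)\,dt,\qquad \omega_a(dt)=\alpha_a(dt)/\Gamma_a(t).
$$
Thus $\omega_a([0,t])=1/\Gamma_a(t)$.

### 3.3 Observed-Data Efficient Influence Function

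Define
$$
\phi_a=W_a(K_a)h_a(Y_a)-\int m_a\,dW_a,\qquad \phi=\phi_1+\phi_0-2\psi,
$$
$$
v_a=E\int\{h_a(Y_a)-m_a\}^2d\omega_a,\qquad \sigma^2=\operatorname{Var}(\mu_1+\mu_0)+v_1+v_0.
$$

**Theorem 1.** *Assume (1). Leave the law of $X$ and the laws of $L_a$ given $X$ unrestricted, and let $p_a,\lambda_a$ be known or unknown. If $\sigma^2<\infty$, then $\phi$ is the efficient influence function of $\psi$ and $E\phi^2=\sigma^2$. If $\sigma^2=\infty$, no estimator is regular at rate $\sqrt n$.*

The function $\phi$ is that of Li (2026, Theorem 1), written in terms of $W_a$. The proof follows the usual theory of coarsened data (van der Laan and Robins, 2003) but does not use uniform positivity. The bound can be finite with very heavy weights, provided that little uncertainty about $h_a(Y_a)$ remains where follow-up is poor.

## 4. Estimation and Asymptotic Properties

### 4.1 Cross-Fitted Nuisance Estimation

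Split the sample, independently of the data, into a fixed number of folds $\mathcal I_v$ with sizes $n_v$ proportional to $n$ (Chernozhukov et al., 2018). For each fold, use the other folds to obtain:

- a treatment probability $\hat p_a(X)\in(0,1]$ and a predictable hazard $\hat\lambda_a\ge0$, integrable on $[0,K_a]$;
- an adapted probability kernel $\hat Q_a(t)$;
- an optional adapted scalar adjustment $\hat\zeta_a(t)$.

We suppress the fold index. Expectations and norms of fitted quantities refer to a new subject, with the training data fixed.

With a fitted event-history model, take $\hat Q_a$ from that model and $\hat\zeta_a=0$. Alternatively, one may use the ingredients of Li (2026): marginal estimates $\hat F_a$ and regression estimates $\hat\mu_a,\hat q_a$ of $\mu_a$ and $q_a=m_a-\mu_a$. In that case take
$$
\hat Q_a(t)=\hat F_a,\qquad \hat\zeta_a(t)=\hat\mu_a+\hat q_a(t)-h(\hat F_1,\hat F_0),\qquad \hat q_a(0)=0. \tag{3}
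$$

Define $\hat\Gamma_a$ and $\hat W_a$ from $\hat p_a,\hat\lambda_a$. Let $\rho_a=\Gamma_a/\hat\Gamma_a$, with $\rho_a(0-)=1$. For the analysis only, put
$$
\hat m_a=\hat Q_ah_a+\hat\zeta_a,\qquad \hat\phi_a=\hat W_a(K_a)h_a(Y_a)-\int\hat m_a\,d\hat W_a .
$$
The weight error and the products of weight and outcome errors are
$$
e_a=E\|d\rho_a\|,\qquad r_a=E\int|\hat m_a-m_a|\,|d\rho_a|,\qquad b_a=E\int(Q_a-\hat Q_a)\,d\rho_a .
$$
Here $b_a$ is a signed measure. Put $d_1=\sup_y|h(b_1,\delta_y)|$ and $d_0=\sup_y|h(\delta_y,b_0)|$. Then $d_a\le e_a$ and $|h(b_1,b_0)|\le2\min(d_1e_0,d_0e_1)$. All these errors vanish when the true weights are used.

### 4.2 Cross-Fitted Pairwise Estimators

Each subject supplies the observable signed measures
$$
\hat\nu_a=\hat W_a(K_a)\delta_{Y_a}-\int\hat Q_a\,d\hat W_a
=\delta_{Y_a}+\int(\delta_{Y_a}-\hat Q_a)\,d\hat W_a. \tag{4}
$$
A prime denotes evaluation on a second subject. Let
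$$
H(O,O')=h(\hat\nu_1,\hat\nu_0')-\int\hat\zeta_1\,d\hat W_1-\int\hat\zeta_0'\,d\hat W_0',
$$
$$
\hat\psi_v=\frac1{n_v(n_v-1)}\sum_{i\ne j\in\mathcal I_v}H(O_i,O_j),\qquad \hat\psi=\sum_v\frac{n_v}n\hat\psi_v. \tag{5}
$$
This is a cross-fitted version of the augmented U-statistics of Datta et al. (2010), Mao (2018), and Fang and Li (2026).

Heavier weights call for a different estimator. Given levels $g_a>0$, define $\tilde W_a$ and $\tilde\nu_a$ by replacing $\hat\Gamma_a$ with $\max(\hat\Gamma_a,g_a)$. Let $\tilde\psi$ be the estimator (5) with kernel
$$
\tilde H(O,O')=h(\tilde\nu_1,\tilde\nu_0')+h\{\hat\nu_1-\tilde\nu_1,\hat Q_0'(0)\}+h\{\hat Q_1(0),\hat\nu_0'-\tilde\nu_0'\}. \tag{6}
$$
Weights are clipped only where two of them multiply. The clipped-off part is compared with a model prediction for the other subject, which removes the first-order clipping bias.

### 4.3 Asymptotic Normality and Efficiency

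Call a fitted function *negligible* if it equals $f_1+f_2$ with $\|f_1\|_2+\sqrt n\|f_2\|_1=o_p(1)$. Convergence to zero in $L_2$ is sufficient. For a constant $M$, consider the following conditions in each arm and fold.

**(A1)** With probability tending to one, $\rho_a\le M$ and $|\hat\zeta_a|\le M$ uniformly.

**(A2)** The function $\hat\phi_a-\phi_a$ is negligible.

**(A3)** $r_1+r_0+|h(b_1,b_0)|+n^{-\kappa_1}d_0+n^{-\kappa_0}d_1=o_p(n^{-1/2})$.

**Theorem 2.** *Assume (1), $0<\sigma^2<\infty$, and (2) with $\gamma_0,\gamma_1>0$ and $\kappa\ge1/2$. Under (A1)–(A3),*
$$
\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_p(1)\ \overset d\longrightarrow\ N(0,\sigma^2).
$$
*Thus $\hat\psi$ is regular and efficient.*

For equal exponents, the condition is $\gamma_a\ge1/3$, or $E\{W_a(K_a)^{4/3}\}<\infty$. The exponent $4/3$ is familiar from limit theory for U-statistics (Giné and Zinn, 1992). Theorem 4 shows that here it is a barrier for all estimators.

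For comparison, we recall the conditions of Li (2026, Theorem 2). There $\hat F_a$ is the normalized weighted empirical law, and $\hat h_a$ is computed from $\hat F_{1-a}$.

- (C1) requires $\tau<\infty$, uniform positivity of the true and fitted probabilities, bounded true and fitted censoring hazards, and bounded fitted regressions.
- (C2) requires the $L_2$ errors $e_{p,a},e_{\lambda,a},e_{\mu,a},e_{q,a},e_{h,a}$ of $\hat p_a,\hat\lambda_a,\hat\mu_a,\hat q_a,\hat h_a(Y_a)$ to be $o_p(1)$. Processes have squared norm $E\int f^2dt$.
- (C3) requires $h(\hat F_1-F_1,\hat F_0-F_0)=o_p(n^{-1/2})$.
- (C4) requires $e_{p,a}(e_{h,a}+e_{\mu,a})+e_{\lambda,a}(e_{q,a}+e_{h,a}+e_{\mu,a})=o_p(n^{-1/2})$.

**Proposition 1.** *Assume (1), $\sigma^2<\infty$, and (2) with positive exponents.*

*(a) Under (A1) and $e_a=o_p(1)$, condition (A2) holds if $\gamma_a=1$ and $E\int|\hat m_a-m_a|\,d\alpha_a=o_p(1)$.*

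*(b) Under (A1) and $e_a=o_p(1)$, suppose that $\hat\lambda_a\le M\lambda_a$ with probability tending to one. Then (A2) holds if $E\int(\hat m_a-m_a)^2d\omega_a=o_p(1)$, or if $\sup|\hat m_a-m_a|=o_p(n^{\kappa_a-1/2})$.*

*(c) Suppose that $\hat F_0,\hat F_1$ are computed from a fixed positive fraction of the training data not used to fit the weights. With the choice (3), conditions (C1), (C2) and (C4) imply (A1)–(A3) for $\gamma_0=\gamma_1=1$.*

### 4.4 Optimal Rates below the Threshold

Now let $\kappa<1/2$, allowing $\gamma_a=0$. For a deterministic sequence $0<\varepsilon_n\le1$ with $n\varepsilon_n^2\to\infty$, put
$$
x_n=(n\varepsilon_n^2)^{-2/(5-2\kappa)},\qquad s_n=\varepsilon_n^2x_n,\qquad g_a=x_n^{2-2\kappa_a}. \tag{7}
$$
Take $\hat\zeta_a=0$, and consider these conditions in each arm and fold.

**(B1)** With probability tending to one, the following hold for almost every history: $\hat\lambda_a\le M\lambda_a$, $\|d\rho_a\|\le M$, and $|\hat Q_a(t)-Q_a(t)|\le\varepsilon_nQ_a(t)$ as measures for $\alpha_a$-almost every $t$.

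**(B2)** $\varepsilon_ne_a=o_p(n^{-1/2}+s_n)$.

With known weights, only the condition on $\hat Q_a$ remains.

**Theorem 3.** *Let $h$ be the win kernel. Assume (1), $0<\sigma^2<\infty$, and (2) with $\kappa<1/2$. Under (B1)–(B2), with the clipping levels (7),*
$$
\tilde\psi-\psi=\frac1n\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2}+s_n).
$$
*In particular, $\tilde\psi$ is regular and efficient if*
$$
\varepsilon_n=O\big(n^{-(1-2\kappa)/(12-8\kappa)}\big). \tag{8}
$$

The choice $\kappa=0$ is always available. It gives error $o_p(n^{-2/5})$ when $\varepsilon_n=1$. It gives efficiency when $\varepsilon_n$ is of order $n^{-1/12}$, with clipping at order $n^{-2/3}$.

For the converse, we treat the outcome fit as an input about which only its accuracy is guaranteed, following Balakrishnan et al. (2023).

**Theorem 4.** *Let $h$ be the win kernel, and fix exponents with $\kappa<1/2$. Let $\varepsilon_n$ in (7) be nonincreasing, and let $t_n>0$ satisfy $\limsup s_n/t_n=\infty$. There is a family of laws satisfying (1), with scalar outcomes, a finite horizon, $p_a=1/2$, and a common known covariate law and censoring mechanism. Each law comes with a nonrandom sequence of fits $\hat Q_{a,n}$, and the following hold.*

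*(a) Every member satisfies $0<\sigma^2<\infty$ and (2). With the true weights and $\hat\zeta_a=0$, it satisfies (A1)–(A3), (B1)–(B2), and $\|\hat\phi_a-\phi_a\|_2\to0$.*

*(b) For every sequence of estimators $\check\psi_n$ based on $O_1,\ldots,O_n,\hat Q_{0,n},\hat Q_{1,n}$, there is a member, not depending on $n$, under which $\check\psi_n-\psi$ is not $O_p(t_n)$.*

Taking $\varepsilon_n=1$ and $t_n=n^{-1/2}$ shows that no estimator extends Theorem 2 to any pair of exponents with $\kappa<1/2$. Since (8) is equivalent to $s_n=O(n^{-1/2})$, it is also necessary for a guarantee of root-$n$ consistency under (B1)–(B2).

The obstruction comes from the pairwise structure. If $h_a$ were known, (A2) and $r_a=o_p(n^{-1/2})$ would make the average of $\hat\phi_a$ asymptotically linear, whatever the value of $\kappa$.

### 4.5 Inference for Win Odds

For $i\in\mathcal I_v$, put
$$
\Psi_i=\frac1{n_v-1}\sum_{j\in\mathcal I_v\setminus\{i\}}\{H(O_i,O_j)+H(O_j,O_i)\},\qquad
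\hat\sigma^2=\frac1n\sum_v\sum_{i\in\mathcal I_v}(\Psi_i-2\hat\psi_v)^2.
$$

**Corollary 1.** *Under the conditions of Theorem 2, $\hat\sigma^2\to\sigma^2$ in probability. If $0<\psi<1$, the interval*
$$
\exp\Big[\log\frac{\hat\psi}{1-\hat\psi}\pm\frac{z_{1-\alpha/2}\,\hat\sigma}{\sqrt n\,\hat\psi(1-\hat\psi)}\Big]
$$
*covers $\theta$ with probability tending to $1-\alpha$. The same holds with $\tilde H,\tilde\psi$ under the conditions of Theorem 3 and (8).*

## 5. Examples

### 5.1 An Unrestricted Horizon

Take $\tau=\infty$, $p_a=1/2$, no covariates, and constant positive event and censoring hazards $\eta_a$ and $\lambda_a$. The variance of $h_a(Y_a)$ given survival to $t$ is a positive multiple of $e^{-2\eta_{1-a}t}$. Hence $\sigma^2<\infty$ exactly when
$$
\lambda_a<\eta_a+2\eta_{1-a},\qquad a=0,1.
$$
This is also exactly condition (2) with $\gamma_a=\eta_a/(\eta_a+2\eta_{1-a})$, for which $\kappa=1/2$.

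Estimate the hazards by maximum likelihood, and set the fitted censoring hazard to zero after time $\log n$. Then (A1) holds and $e_a=o_p(1)$. The fitted conditional outcome laws have total variation error $O_p(n^{-1/2})$, uniformly in time. This gives (A3), and Proposition 1(b) gives (A2).

Theorem 2 therefore covers every parameter value at which the nonparametric bound is finite. With identical arms, it allows any censoring fraction below 75%. Square-integrable weights require a fraction below 50%, and uniform positivity fails throughout.

### 5.2 Dropout among Low-Risk Patients

Consider semi-competing risks with $\tau<\infty$. Suppose that the transition hazards are at most a constant times a baseline score $R(X)\in(0,1]$, and that $\Gamma_a(K_a)$ lies between two positive multiples of $R(X)$. Replacing $m_a$ by the value of $h_a$ for an event-free patient gives
$$
v_a\le E\{I(\text{an event occurs by }\tau)/\Gamma_a(K_a)\}<\infty,
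$$
whatever the law of $R(X)$. Condition (2) may fail for every positive exponent.

A history has at most two events. Uniform relative error $O(\varepsilon_n)$ in the fitted transition hazards therefore gives relative error $O(\varepsilon_n)$ in $\hat Q_a$. With known weights and $\sigma^2>0$, Theorem 3 shows that hazard accuracy of order $n^{-1/12}$ suffices for efficiency.

## 6. Discussion

A finite efficiency bound, known weights and a consistent influence function do not by themselves allow root-$n$ inference for the win odds. They do so when the moment orders are positive and $\kappa\ge1/2$. Below this threshold, (8) gives the additional outcome accuracy required.

The results have several limits. The uniform relative error in (B1) is stronger than an $L_2$ error, and censoring is assumed to have a hazard. The lower bound is a worst-case statement, so smoothness or a parametric model may permit faster rates. Proposition 1(c) uses an additional sample split, and we do not claim that (C3) is redundant for the unsplit estimator of Li (2026). Finite-sample performance has not been studied here.

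## Supplementary Material

### S1. Proof of Theorem 1

We use three standard facts (van der Vaart, 1998, Chapter 25). Observed-data scores are conditional expectations of full-data scores. The limit law of a regular estimator has, for each submodel, a normal convolution factor whose variance is the Cramér–Rao bound. Asymptotic linearity with the efficient influence function implies regularity and efficiency.

For a square-integrable $\mathcal F^a$-martingale $s$ with $s(0)=0$, stopped at $K_a$, put $S_a(s)=I(A=a)s(C\wedge K_a)$. By (1) and integration by parts, a semimartingale $Z$ with $Z(0)=0$ satisfies
$$
E\{I(A=a)Z(C\wedge K_a)\mid L_a\}=\int_{(0,K_a]}\Gamma_a\,dZ.
$$
Apply this to $s$ and to a product $ss^*$ of two such martingales. With brackets denoting quadratic covariation started at zero, we obtain
$$
E\{S_a(s)\mid X\}=0,\qquad E\{S_a(s)S_a(s^*)\}=E\int\Gamma_a\,d[s,s^*]. \tag{S1}
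$$

Perturb the law of $X$ by a bounded score $s_X$, and the law of $L_a$ given $X$ by a bounded score $s_a(K_a)$. The observed score is $s_X+\sum_aS_a(s_a)$. By bilinearity, the derivative of $\psi$ is
$$
E\{(\mu_1+\mu_0)s_X\}+\sum_aE[m_a,s_a](K_a). \tag{S2}
$$
The score and the derivative extend continuously to square-integrable directions.

Since $1/\Gamma_a(t)=\omega_a([0,t))$ for $t>0$, Fubini's theorem and the conditional martingale isometry give $E\int\Gamma_a^{-1}d[m_a,m_a]=v_a$. Set
$$
s_a^{(k)}(t)=\int_{(0,t]}I(\Gamma_a\ge1/k)\,\Gamma_a^{-1}\,dm_a .
$$
In this direction, the information and the derivative both equal $E\int I(\Gamma_a\ge1/k)\Gamma_a^{-1}d[m_a,m_a]$, which increases to $v_a$. If $v_a=\infty$, the Cramér–Rao bounds are unbounded. No probability law has normal factors of arbitrarily large variance, so no regular estimator exists.

If $\sigma^2<\infty$, then $S_a(s_a^{(k)})$ is Cauchy in $L_2$ by (S1). Its almost sure limit is
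$$
I(A=a)\int_{(0,C\wedge K_a]}\Gamma_a^{-1}\,dm_a=\phi_a-\mu_a,
$$
by integration by parts. Hence $\phi$ lies in the closed tangent space. Passing to the limit in (S1) shows that $E\phi^2=\sigma^2$ and that the inner product of $\phi$ with the observed score is (S2).

Finally, the bounded observed scores above have mean zero under every choice of $p_a,\lambda_a$. They, and hence $\phi$, are orthogonal to the scores for these nuisance functions. ∎

### S2. Two Lemmas

In Sections S2–S5, we work in one fold, conditionally on the training data and on the event where the assumed uniform bounds hold. Constants in $\lesssim$ do not depend on $n$ or on the fits. Auxiliary variables may depend on a subject's potential histories. We drop the arm index when convenient.

Define
$$
B=1+\sup_tW(t),\qquad D=\{1+W(0)\}\delta_0+I_{(0,K]}|dW|,
$$
$$
\ell(t)=\int|h_a(Y)-h_a(y)|\,Q(t,dy),\qquad \Phi=\int\ell\,dD .
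$$
Note that $|h_a(Y)-m|\le\ell$. Jensen's inequality gives $E\int\ell^2d\omega\le2v_a$.

**Lemma 1.**

*(i) $E(D\mid L)=2\alpha$, and $E(\int|f|\,dD)^2\lesssim E\int f^2d\omega$ for every process $f$ determined by $L$. In particular, $\Phi\in L_2$ if $v_a<\infty$.*

*(ii) If (2) holds with $\gamma_a>0$, then $EB^{1+\gamma_a}<\infty$.*

*(iii) $\|d(\hat W-W)\|\le3B\|d\rho\|$. If $\rho\lesssim1$, then $\|d\hat W\|\lesssim B$. If also $\hat\lambda\lesssim\lambda$, then $|d\hat W|\lesssim D$ and $|d\rho|\lesssim\alpha$.*

*Proof.* On $(0,K]$, the measure $|dW|$ has density $W\lambda$, plus an atom $1/\Gamma(C)$ if $A=a$ and $C\le K$. Each part has conditional mean $\lambda\,dt$, so $E(D\mid L)=2\alpha$.

The contributions to $\int|f|\,dD$ of the atoms at $0$ and $C$ have conditional second moments at most $4f(0)^2/p$ and $\int f^2\lambda/\Gamma\,dt$. For the continuous part, put $\Lambda(t)=\int_0^t\lambda\,du$. Then
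$$
E\{W(s)W(t)\mid L\}=\frac1{\Gamma(s\wedge t)}=\frac{e^{-|\Lambda(s)-\Lambda(t)|/2}}{\{\Gamma(s)\Gamma(t)\}^{1/2}}.
$$
Using $2|yz|\le y^2+z^2$ and $\int_{\mathbb R}e^{-|u|/2}du=4$, its conditional second moment is at most $4\int f^2\lambda/\Gamma\,dt$. This proves (i).

Part (ii) follows from Doob's inequality, since $E\{W(K)^{1+\gamma_a}\}=E\{\Gamma(K)^{-\gamma_a}\}$.

For (iii), use $d(\hat W-W)=(\rho-1)\,dW+W(\cdot-)\,d\rho$, together with $\sup|\rho-1|\le\|d\rho\|$ and $\|dW\|\le2B$. The process $\hat W=\rho W$ is nondecreasing until it drops to zero, which gives the second claim. The last claims follow because the continuous parts of $d\hat W$ and $d\rho$ have densities $\rho W\hat\lambda$ and $\rho(\hat\lambda-\lambda)$. ∎

We record three consequences. First, $E(d\hat W\mid L)=d\rho$. Since $\rho$ is adapted, $\delta_Y$ may be replaced by $Q(t)$ in an expected integral against $d\rho$. Thus (4) gives
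$$
E\hat\nu_af=(F_a+b_a)f,\qquad E\hat\phi_a-\psi=E\int(m_a-\hat m_a)\,d\rho_a, \tag{S3}
$$
for bounded $f$, whenever $e_a<\infty$ and the variables on the left are integrable.

Second, for a fixed nonnegative $Z\in L_2$ and fitted $V_n\ge0$,
$$
|f_n|\lesssim\min(Z,BV_n),\quad EV_n=o_p(1)\quad\Longrightarrow\quad\|f_n\|_2=o_p(1). \tag{S4}
$$
Indeed, $Ef_n^2\lesssim E\{Z^2I(BZ>k)\}+kEV_n$ for every $k$.

Third, if $\gamma_a>0$ and $c_n$ depends only on the training data,
$$
|f_n|\lesssim c_nB_a,\quad c_n=o_p(n^{\kappa_a-1/2})\quad\Longrightarrow\quad f_n\text{ is negligible}. \tag{S5}
$$
To see this, split $f_n$ at $|f_n|=\sqrt n$ and use
$$
E\min(f_n^2,\sqrt n|f_n|)\le n^{(1-\gamma_a)/2}E|f_n|^{1+\gamma_a}=o_p(1).
$$

Now let $J(O,O')$ be an integrable kernel on a fold of size $N$. Define
$$
J^\circ=J-E(J\mid O)-E(J\mid O')+EJ,\qquad \bar J(o)=EJ(o,O')+EJ(O,o),
$$
$$
U_i=\frac1{N-1}\sum_{j\ne i}\{J^\circ(O_i,O_j)+J^\circ(O_j,O_i)\},\qquad
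\mathcal R(J)=\frac1N\Big|\sum_iU_i\Big|+\frac1N\Big(\sum_iU_i^2\Big)^{1/2}.
$$
The map $\mathcal R$ is subadditive and is unchanged by interchanging the arguments of $J$. Write $\|J\|_{1,2}=E[\{E(J^2\mid O)\}^{1/2}]$.

**Lemma 2.**

*(i) $E\mathcal R(J)\lesssim\min\{\|J\|_1,\ n^{-1/2}\|J\|_{1,2},\ n^{-1}\|J\|_2\}$.*

*(ii) Suppose that $\sigma^2<\infty$, that $|EJ-\psi|+\mathcal R(J)=o_p(n^{-1/2})$, and that $\bar J-\phi$ is negligible up to an additive constant. Then the estimator (5) with kernel $J$ is asymptotically linear with influence function $\phi$, and the variance estimator of Section 4.5 is consistent.*

*Proof.* By Jensen's and Minkowski's inequalities, passing from $J$ to $J^\circ$ increases each norm by at most a factor of four. The first bound in (i) follows from the triangle inequality. The third follows because terms indexed by different unordered pairs are uncorrelated.

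For the second bound, condition on $O_i$. The row average $(N-1)^{-1}\sum_{j\ne i}J^\circ(O_i,O_j)$ then has mean zero, and its $L_1$ norm is $\lesssim n^{-1/2}\|J\|_{1,2}$. This controls the first term of $\mathcal R$ and the row part of the second term. The vector of column averages has Euclidean norm at most
$$
\frac1{N-1}\sum_i\Big\{\sum_{j\ne i}J^\circ(O_i,O_j)^2\Big\}^{1/2},
$$
whose mean is $\lesssim\sqrt n\|J\|_{1,2}$. This proves (i).

For (ii), the Hoeffding decomposition is
$$
\frac1{N(N-1)}\sum_{i\ne j}J(O_i,O_j)=EJ+\frac1N\sum_i\{\bar J(O_i)-E\bar J\}+\frac1{2N}\sum_iU_i. \tag{S6}
$$
By the Chebyshev and Markov inequalities, a negligible function has centered sample mean $o_p(n^{-1/2})$. Its sample second moment is $o_p(1)$, using $\sum_if_2(O_i)^2\le\{\sum_i|f_2(O_i)|\}^2$ for its $L_1$ part. The expansion follows from (S6).

Finally, $\Psi_i$ equals $U_i+(N-2)(N-1)^{-1}\bar J(O_i)$ plus a term common to the fold, and $N^{-1}\sum_iU_i^2\le N\mathcal R(J)^2=o_p(1)$. The law of large numbers for $\phi$ and $\phi^2$ gives variance consistency. ∎

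### S3. Proof of Theorem 2

We verify Lemma 2(ii). Lemma 1 gives $\|\hat\nu_a\|\lesssim B_a$ and $e_a\lesssim EB_a<\infty$, so $H$ is integrable. By (S3),
$$
EH-\psi=\sum_a(E\hat\phi_a-\psi)+h(b_1,b_0)=o_p(n^{-1/2}).
$$
Up to a constant,
$$
\bar H=\hat\phi_1+\hat\phi_0+h(\hat\nu_1,b_0)+h(b_1,\hat\nu_0).
$$
The last two terms are bounded by multiples of $B_1d_0$ and $B_0d_1$. They are negligible by (A3) and (S5), and (A2) handles the first two.

The terms involving $\hat\zeta_a$ do not affect $H^\circ$. The remaining kernel is bounded by a multiple of $B_1B_0'$. Split it into four parts according to whether $B_1\le n^{1-\kappa_1}$ and whether $B_0'\le n^{1-\kappa_0}$. Apply the $L_2$ bound of Lemma 2(i) when both hold, the $L_1$ bound when neither holds, and the mixed bound otherwise. This gives
$$
E\mathcal R(H)\lesssim\prod_a\Big\{n^{-1/2}\|B_aI(B_a\le n^{1-\kappa_a})\|_2+\|B_aI(B_a>n^{1-\kappa_a})\|_1\Big\}.
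$$
By Lemma 1(ii), the factor for arm $a$ is $O(n^{-\kappa_a})$. By dominated convergence, it is $o(n^{-\kappa_a})$ if $\gamma_a<1$. The product is therefore $o(n^{-\kappa})$ unless both exponents equal one, in which case it is $O(n^{-1})$. In either case it is $o(n^{-1/2})$. ∎

### S4. Proof of Proposition 1

There are two decompositions:
$$
\hat\phi_a-\phi_a=\int\{h_a(Y)-\hat m\}\,d(\hat W-W)+\int(m-\hat m)\,dW, \tag{S7}
$$
$$
\hat\phi_a-\phi_a=\int\{h_a(Y)-m\}\,d(\hat W-W)+\int(m-\hat m)\,d\hat W. \tag{S8}
$$

(a) Apply (S4) to (S7), with $Z=B\in L_2$ and $V_n=\|d\rho\|+\int|\hat m-m|\,dD$.

(b) The first term of (S8) is bounded by a multiple of $\min(\Phi,B\|d\rho\|)$, so its $L_2$ norm is $o_p(1)$ by (S4). The second term is negligible by Lemma 1(i) under the weighted condition, and by (S5) under the uniform condition.

(c) Condition (C1) gives (A1) and $|d\rho_a|\lesssim|\hat p_a-p_a|\delta_0+|\hat\lambda_a-\lambda_a|\,dt$. Hence $d_a\le e_a=o_p(1)$. Put
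$$
c_a=E\rho_a(K_a),\qquad \bar F_a=E\{\rho_a(K_a)\delta_{Y_a}\}/c_a,\qquad \bar b_a=\bar F_a-F_a,\qquad Z_a=\hat F_a-\bar F_a .
$$
Then $\Delta_a:=\hat F_a-F_a=\bar b_a+Z_a$ and $b_a=\bar b_a+(1-c_a)Z_a$. The Cauchy–Schwarz inequality gives
$$
|\bar b_af|\lesssim(e_{p,a}+e_{\lambda,a})\|f\|_{L_2(F_a)}.
$$

Condition on the fitted weights only. Then $Z_a$ is an average of independent, bounded, centered signed measures, divided by $c_a+o_p(1)$. Variance calculations give $h(Z_1,Z_0)=O_p(n^{-1})$ and show that $h(Z_1,\bar b_0)$ and $h(\bar b_1,Z_0)$ are $o_p(n^{-1/2})$.

Consequently, both $h(b_1,b_0)$ and $h(\Delta_1,\Delta_0)$ differ by $o_p(n^{-1/2})$ from
$$
h(\bar b_1,\Delta_0)=\bar b_1(\hat h_1-h_1),
$$
which is $o_p(n^{-1/2})$ by (C4). Under (3),
$$
\hat m_a-m_a=(\hat\mu_a-\mu_a)+(\hat q_a-q_a)-F_a(\hat h_a-h_a)-h(\Delta_1,\Delta_0).
$$
The Cauchy–Schwarz inequality and (C4) now give $r_a=o_p(n^{-1/2})$, which proves (A3). Part (a) and (C2) give (A2). ∎

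### S5. Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$ and $x=x_n$. Then $x\to0$, and (B2) implies $e_a=o_p(1)$.

*Step 1: using the ordering.* Define the seminorms
$$
\langle\xi\rangle_1=\int|h(\xi,\delta_z)|\,F_0(dz),\qquad \langle\xi\rangle_0=\int|h(\delta_z,\xi)|\,F_1(dz).
$$
If $|\xi'|\le cF_0$, then $|h(\xi,\xi')|\le c\langle\xi\rangle_1$, and symmetrically for the other arm.

For the win kernel and fixed $y,y^*$, the difference $h(y,z)-h(y^*,z)$ does not change sign as $z$ varies. The same is true in the other argument. Hence $\langle\delta_y-\delta_{y^*}\rangle_a=|h_a(y)-h_a(y^*)|$. By (B1), $\hat Q\le2Q$, and $\hat Q-Q$ has total mass zero. Therefore
$$
\langle\delta_Y-\hat Q(t)\rangle_a\le2\ell(t),\qquad \langle\hat Q(t)-Q(t)\rangle_a\le\varepsilon\ell(t). \tag{S9}
$$

For $j\ge1$, define
$$
I_{aj}=\{t\le K_a:2^{j-1}\le1/\Gamma_a(t)<2^j\},\qquad u_{aj}=E\int_{I_{aj}}\ell_a\,d\alpha_a .
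$$
We have $\alpha_a(I_{aj})\le1+\log2$, and $I_{aj}$ is empty unless $1/\Gamma_a(K_a)\ge2^{j-1}$. Thus (2) gives $E\alpha_a(I_{aj})\lesssim2^{-j\gamma_a}$. By the Cauchy–Schwarz inequality and $v_a<\infty$,
$$
u_{aj}\lesssim2^{-j(1+\gamma_a)/2}\Big(E\int_{I_{aj}}\ell_a^2\,d\omega_a\Big)^{1/2}=o\big(2^{-j(1+\gamma_a)/2}\big). \tag{S10}
$$

Let $\tilde\rho_a=\rho_a\min(1,\hat\Gamma_a/g_a)$ be the ratio for the clipped weights. Its variation is uniformly bounded, and the clipped hazard is at most $\hat\lambda_a$. Lemma 1(iii) therefore applies to $\tilde W_a$ and $\tilde\rho_a$ as well.

The measures $d(\hat W_a-\tilde W_a)$ and $d(\rho_a-\tilde\rho_a)$ are carried by $\{\Gamma_a\le(M+1)g_a\}$. Let $\mathcal J_a=\{j:2^j>1/((M+1)g_a)\}$. Since $g_a^{(1+\gamma_a)/2}=x$, (S10) gives
$$
\sum_{j\in\mathcal J_a}u_{aj}=o(x). \tag{S11}
$$

*Step 2: the mean.* Put
$$
\tilde b_a=E\int(Q_a-\hat Q_a)\,d\tilde\rho_a,\qquad \beta_a=b_a-\tilde b_a,\qquad \Delta_a=E\hat Q_a(0)-F_a .
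$$
Each of $|b_a|,|\tilde b_a|,|\beta_a|,|\Delta_a|$ is at most a constant times $\varepsilon F_a$. For example,
$$
|b_a|\le\varepsilon E\int Q_a\,|d\rho_a|=\varepsilon E\{\delta_{Y_a}\|d\rho_a\|\}\le M\varepsilon F_a .
$$
Also $\langle b_a\rangle_a\le\varepsilon e_a$. By (S9) and (S11), $\langle\beta_a\rangle_a=o(\varepsilon x)$.

By (4) and (S9), $\langle\hat\nu_a\rangle_a+\langle\tilde\nu_a\rangle_a\lesssim1+\Phi_a$. Since $E\hat Q_a(0)\le2F_a$, the last two terms of (6) are integrable. The first is bounded for each $n$. Formula (S3) gives
$$
E\tilde H-\psi=b_1h_1+b_0h_0+h(\tilde b_1,\tilde b_0)+h(\beta_1,\Delta_0)+h(\Delta_1,\beta_0).
$$
The preceding bounds and (B2) imply
$$
|E\tilde H-\psi|\lesssim\varepsilon(e_1+e_0)+o(\varepsilon^2x)=o_p(n^{-1/2}+s_n).
$$

*Step 3: the linear term.* Integrating out the second subject gives
$$
E(\tilde H\mid O)=\hat\phi_1+h(\tilde\nu_1,\tilde b_0)+h(\hat\nu_1-\tilde\nu_1,\Delta_0)+h\{\hat Q_1(0),\beta_0\}.
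$$
The last three terms are bounded by a multiple of $\varepsilon(1+\Phi_1)$. In (S8), the first term has $L_2$ norm $o_p(1)$ by (S4). The second is bounded by a multiple of $\varepsilon\Phi_1$, because $|\hat m-m|\le\varepsilon\ell$ by (S9).

The other arm is symmetric. Up to a constant, $\bar{\tilde H}-\phi$ therefore has $L_2$ norm $O(\varepsilon)+o_p(1)$. Its contribution to (S6) is $O_p(\varepsilon n^{-1/2})+o_p(n^{-1/2})$. Since $2/(5-2\kappa)<1/2$,
$$
\varepsilon n^{-1/2}=\varepsilon^2(n\varepsilon^2)^{-1/2}=o(s_n).
$$

*Step 4: the degenerate term.* Write $\tilde\nu_a=\sum_{j\ge0}\xi_{aj}$, where
$$
\xi_{a0}=\delta_{Y_a},\qquad \xi_{aj}=\int_{I_{aj}}(\delta_{Y_a}-\hat Q_a)\,d\tilde W_a\quad(j\ge1).
$$
The sum is almost surely finite. With $u_{a0}=1$, we have
$$
\|\xi_{aj}\|\lesssim2^j\wedge g_a^{-1},\qquad E\langle\xi_{aj}\rangle_a\lesssim u_{aj},\qquad E|\xi_{aj}|\lesssim F_a. \tag{S12}
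$$
The first bound uses $D_a(I_{aj})\lesssim2^j$ and $\|d\tilde W_a\|\lesssim1/g_a$. The second uses (S9). The third follows from
$$
E\int_{I_{aj}}(\delta_{Y_a}+Q_a)\,d\alpha_a=2E\{\delta_{Y_a}\alpha_a(I_{aj})\}\le4F_a .
$$

By independence of the two subjects, the last two bounds in (S12) can be applied in either order. Hence
$$
E|h(\xi_{1j},\xi_{0k}')|\lesssim\min(u_{1j},u_{0k})\le(u_{1j}u_{0k})^{1/2}.
$$
Multiplying by the uniform bounds in (S12) controls the second moment. Minkowski's inequality then yields
$$
\|h(\tilde\nu_1,\tilde\nu_0')\|_2\lesssim\prod_a\sum_{j\ge0}(2^j\wedge g_a^{-1})^{1/2}u_{aj}^{1/4}.
$$
Insert (S10). Since $0<(1+\gamma_a)/8<1/2$, the bounding terms decay geometrically on both sides of $j=\log_2(1/g_a)$, which tends to infinity. The sum for arm $a$ is therefore
$$
o\big(g_a^{-1/2+(1+\gamma_a)/8}\big)=o(x^{\kappa_a-3/4}).
$$
By Lemma 2(i), the first term of (6) contributes $o_p(x^{\kappa-3/2}/n)$ to $\mathcal R(\tilde H)$. By (7), $x^{\kappa-3/2}/n=s_n$.

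For the second term of (6), write $\hat\nu_1-\tilde\nu_1=\sum_{j\in\mathcal J_1}\xi_j^*$, where $\xi_j^*$ is defined like $\xi_{1j}$ with integrator $\hat W_1-\tilde W_1$. As before, $E\|\xi_j^*\|\lesssim1$ and $E\langle\xi_j^*\rangle_1\lesssim u_{1j}$. Given the first subject, the second moment of $h\{\xi_j^*,\hat Q_0'(0)\}$ is at most $2\|\xi_j^*\|\langle\xi_j^*\rangle_1$. By the Cauchy–Schwarz inequality,
$$
\|h\{\hat\nu_1-\tilde\nu_1,\hat Q_0'(0)\}\|_{1,2}\lesssim\sum_{j\in\mathcal J_1}u_{1j}^{1/2}\to0 .
$$
This term contributes $o_p(n^{-1/2})$ by Lemma 2(i). The third term of (6) is symmetric.

Substituting Steps 2–4 into (S6) proves the expansion. Condition (8) is equivalent to $s_n=O(n^{-1/2})$, which gives efficiency. ∎

*Proof of Corollary 1.* Section S3 verifies Lemma 2(ii) for $H$. Under (8), $\varepsilon_n\to0$, so Steps 2–4 verify it for $\tilde H$. The delta method and Slutsky's theorem give the coverage statement. ∎

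### S6. Proof of Theorem 4

The use of paired random signs follows Robins et al. (2009). Here the signs perturb the two outcome laws on common short time intervals. The intervals are short enough to keep the efficiency bound finite.

*Step 1: the laws.* Choose $n_1<n_2<\cdots$ such that $x_{n_j}\le1$ and $16^{-j}s_{n_j}/t_{n_j}\to\infty$. For block $j$, abbreviate $x=x_{n_j}$ and $\varepsilon=\varepsilon_{n_j}$, and set
$$
k=\lceil x^{2\kappa-1}\rceil,\qquad w_a=4^{-j}x^{2\kappa_a}/k,\qquad g_a=x^{2-2\kappa_a}.
$$
Because $x^{2\kappa-1}\le k\le2x^{2\kappa-1}$,
$$
kw_ag_a^{-\gamma_a}=4^{-j},\qquad \frac{kw_aw_{1-a}^2}{g_a}\le64^{-j},\qquad \frac{16^{-j}x}2\le kw_1w_0\le16^{-j}x. \tag{S13}
$$

Give block $j$ a collection of $k$ subintervals of $(1,2)$, with all intervals in all blocks disjoint. Let $X$ be uniform on $[0,1]$. For each arm $a$, assign to each interval a covariate cell of probability $w_a$, with the cells for that arm disjoint. Their total probability is at most $1/3$. Take $p_a=1/2$ and $\tau=3$.

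If $X$ lies in the arm-$a$ cell of interval $i$, the censoring hazard in that arm is $\log(1/g_a)$ on $(0,1]$ and zero afterwards. The event time lies in interval $i$. After that interval is rescaled to $[-1,1]$, its density is
$$
\tfrac12\{1+\vartheta_{ai}\varepsilon f_a(u)/2\},\qquad f_1(u)=\frac{3u^2-1}2,\qquad f_0(u)=\frac{3u-5u^3}2,
$$
where $\vartheta_{ai}\in\{-1,1\}$ and $|f_a|\le1$. Outside the cells, there is no censoring and the event time is uniform on $(2,3)$. Treatment and censoring are independent of the potential event times given $X$. The signs $\vartheta_{ai}$ index the family.

For $n_{j-1}<n\le n_j$, with $n_0=0$, define the fitted law of $T(a)$ given $X$ as follows. In blocks $j,j+1,\ldots$, it is uniform on the relevant interval. Elsewhere it is the true law. Obtain $\hat Q_{a,n}(t)$ by conditioning on the history.

*Step 2: proof of (a).* The first relation in (S13) gives (2).

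On an interval in block $j$, the function $h_a$ varies by $w_{1-a}$. For a subject in its cell, $h_a(Y_a)$, $m_a$ and $\hat m_a$ thus differ by at most $w_{1-a}$, while $\omega_a$ has mass $2/g_a$. By (S13), the block contributes at most $2\cdot64^{-j}$ to each of $v_a$ and $E\int(\hat m_a-m_a)^2d\omega_a$. Subjects outside the cells contribute a finite positive amount to $v_a$. Hence $0<\sigma^2<\infty$.

For $n_{j-1}<n\le n_j$, Lemma 1(i) gives $\|\hat\phi_a-\phi_a\|_2^2\lesssim\sum_{l\ge j}64^{-l}$, which tends to zero. The measure $\alpha_a$ is carried by $[0,1]$, where $Q_a(t)=Q_a(0)$. In block $l\ge j$, the relative error of the fit is therefore at most
$$
\frac{\varepsilon_{n_l}/2}{1-\varepsilon_{n_l}/2}\le\varepsilon_{n_l}\le\varepsilon_n .
$$
All remaining conditions hold because $\rho_a=1$.

*Step 3: separation.* Both $f_a$ are orthogonal to $1$ and $u$ on $[-1,1]$, and
$$
\int_{-1}^1f_1(u)\int_{-1}^uf_0(z)\,dz\,du=\frac2{35}.
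$$
Given that both outcomes lie in interval $i$, the win probability is consequently $1/2+\vartheta_{1i}\vartheta_{0i}\varepsilon^2/280$. Comparisons between different intervals do not depend on the signs.

Put a prior on the family by drawing independent uniform signs $\vartheta_{1i}$ and $\chi_j$, and setting $\vartheta_{0i}=\chi_j\vartheta_{1i}$ in block $j$. Take $n=n_j$ and condition on all signs outside block $j$. The supplied fits are then fixed, and
$$
\psi=\text{constant}+\chi_j\varepsilon^2kw_1w_0/280 .
$$
By (S13), the two possible values differ by at least $16^{-j}s_n/280$.

*Step 4: distance between the mixtures.* Condition also on all covariates, treatments and censoring information through time $1$. Their law does not depend on the signs.

For one interval in block $j$, let $N_a$ be the number of uncensored outcomes from arm $a$. Let $\Pi_a^\pm$ be their joint density under $\vartheta_{ai}=\pm1$, relative to the uniform law. Put
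$$
\mathcal E_a=(\Pi_a^++\Pi_a^-)/2,\qquad \mathcal O_a=(\Pi_a^+-\Pi_a^-)/2 .
$$
The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most $\int(p-q)^2/(p+q)$ and is subadditive over products. Thus
$$
\int\frac{\mathcal O_a^2}{\mathcal E_a}\le\int\Big(\sqrt{\Pi_a^+}-\sqrt{\Pi_a^-}\Big)^2\le\frac{N_a\varepsilon^2}2 .
$$
After averaging over $\vartheta_{1i}$, the joint density of the outcomes in this interval is $\mathcal E_1\mathcal E_0+\chi_j\mathcal O_1\mathcal O_0$. The squared Hellinger distance between its two versions is at most
$$
2\int\frac{\mathcal O_1^2}{\mathcal E_1}\int\frac{\mathcal O_0^2}{\mathcal E_0}\le\frac{N_1N_0\varepsilon^4}2 .
$$

Given $\chi_j$, different intervals are independent, and outcomes outside block $j$ have the same law under both hypotheses. Also $E(N_1N_0)\le n^2w_1w_0g_1g_0/4$. The two mixture laws of the entire sample therefore have squared Hellinger distance at most
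$$
\frac{n^2\varepsilon^4kw_1w_0g_1g_0}8\le\frac{16^{-j}n^2\varepsilon^4x^{5-2\kappa}}8=\frac{16^{-j}}8 .
$$
Their total variation distance is at most $4^{-j}$.

*Step 5: a fixed law.* Any estimator defines a test of $\chi_j$ by choosing the nearer of the two values of $\psi$. By Steps 3 and 4, the prior average of
$$
P_\vartheta\big(|\check\psi_{n_j}-\psi|\ge16^{-j}s_{n_j}/560\big)
$$
is at least $(1-4^{-j})/2$. By the reverse Fatou lemma, there is one sign sequence $\vartheta$ for which these probabilities have upper limit at least $1/2$. Since $16^{-j}s_{n_j}/t_{n_j}\to\infty$, the error under this law is not $O_p(t_n)$. ∎
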